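\documentclass{amsart}

\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\numberwithin{equation}{section}

\begin{document}

\title{Heat Death Persists under Any Fixed Share of Fresh Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generative model that is sampled with temperature and retrained on its own samples degenerates. Marchi, Soatto, Chaudhari and Tabuada proved this when little or no fresh data enters the loop, and later work showed that enough fresh data stabilizes training. These results treat a sample as a single draw, whereas a language model applies temperature at each of the $L$ tokens of a text.

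We show that for such models degeneration persists for every share $\lambda<1$ of fresh human data. With softmax temperature and exact training, the process converges almost surely. The limiting next-token distributions are nearly uniform on a subset of the vocabulary at all but $O(\log\frac1{1-\lambda})$ positions of a generated text, whatever the length, the vocabulary and the human distribution. At high temperature the generator behaves like random typing, with an error of optimal order. At low temperature $T$ a single text captures a fixed share of the output whenever $\lambda<1-T$, and this threshold is sharp. The ratio of human to synthetic data that protects the generator is exponential in $L$, and we find the exact exponent and the profile of the transition. A version of the degeneration result holds for general temperature functions and inexact training.
\end{abstract}

\maketitle

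\section{Introduction}
Text written by language models now circulates alongside text written by people, and the next models are trained on both. Such feedback can ruin a model~\cite{shumailov,alemohammad}. The usual remedy is to keep a large share of fresh data in the training set, and it has been shown to work in several settings~\cite{alemohammad,bertrand,seddik}. We ask whether it works when the synthetic texts are long and are sampled with temperature.

Our starting point is the theorem of Marchi, Soatto, Chaudhari and Tabuada~\cite[Theorems 2 and 3]{heat}. A categorical model that is sampled with a non-trivial temperature and accurately retrained on its accumulated output approaches a uniform distribution on a subset of the outcomes. Fresh data enters their analysis as a perturbation~\cite[Remark 1]{heat}, so the conclusion is informative only when its share is small. In the other direction, Gharesifard and Tabuada~\cite{preventing} proved convergence to a ball around an equilibrium when the ratio $\mu$ of human to synthetic data is large. Marchi, Silvestre, Gharesifard and Tabuada~\cite{fisher} refined this in the Fisher--Rao metric, under a condition that requires $\mu\ge 2N^2/T$ for $N$ outcomes and temperature $T$. They describe the exact minimum ratio as an open question.

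Essentially the same dynamics appear in the urn model of Gottfried and Grosskinsky~\cite{wages}. They give a Lyapunov function, which we use, and obtain convergence to a stable fixed point. They also show, in our terms, that the limit is unique for $T>1$, that one outcome dominates for $T<1$ when the fresh share is below an unspecified constant, and that the symmetric model with two outcomes bifurcates at the share $1-T$. In~\cite{heat,preventing,fisher,wages} temperature acts once per sample. Related work studies the fixed points of $n$-gram retraining~\cite{riis}, the structure that survives retraining at different temperatures~\cite{benati}, and the error floor that a small synthetic share causes in regression~\cite{strong}.

Here temperature acts on every token, and the model of~\cite{heat} is the case of texts of length one. We remove the requirement that the fresh share be small. In particular: 1) We prove convergence for every fresh share $\lambda\in(0,1)$, and show that every limit is degenerate in the sense of~\cite{heat} at all but $O(\log\frac1{1-\lambda})$ tokens, with a constant that depends only on $T$ (Theorems~\ref{th:conv} and~\ref{th:flat}). 2) We describe the limit, with the optimal error exponent at high temperature and the optimal threshold for condensation on one text at low temperature (Theorems~\ref{th:high} and~\ref{th:low}). These bounds do not depend on the number of outcomes, so they sharpen~\cite{heat,wages} even for texts of length one. 3) We determine the ratio $\mu$ at which the loop stops harming the generator (Theorem~\ref{th:cutoff}). 4) We extend the logarithmic bound from softmax to all the non-trivial temperature functions of~\cite{heat}, under a margin condition on the human data, and allow a training error that does not shrink with the length (Theorem~\ref{th:general}).

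The mechanism is that a tempered prefix reveals its origin. After about $\log\frac1{1-\lambda}$ informative tokens, almost all training texts with that prefix are synthetic. From there on the model has learned only from itself.

\section{Notation}
\begin{itemize}
\item $\Delta^n$ is the set of probability vectors on the $n\ge2$ tokens $\{1,\dots,n\}$, and $e_1,\dots,e_n$ are its vertices. The set $\mathcal U\subset\Delta^n$ consists of the uniform distributions on non-empty sets of tokens, and $\mathcal U_2$ is $\mathcal U$ without the vertices.

\item $\mathcal Y=\{1,\dots,n\}^L$ is the set of \emph{texts}, and $u$ is the uniform distribution on it. A \emph{context} is a string $v$ of length $0\le|v|<L$. Sums over $v$ range over contexts.

\item For a distribution $\theta$ on $\mathcal Y$, $\theta(v)$ is the mass of the texts that begin with $v$, and $\theta_v\in\Delta^n$ is the next-token distribution $\theta_v(a)=\theta(va)/\theta(v)$.

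\item $\norm{\cdot}$ is the $1$-norm, $d$ is the induced distance, and $\TV=\frac12d$. We write $H$ for entropy and $\KL$ for relative entropy. Pinsker's inequality reads $\KL(\pi\|\xi)\ge\frac12\norm{\pi-\xi}^2$.

\item $C_T$ and $c_T$ are positive constants that depend only on $T$ and may change from line to line.
\end{itemize}

\section{Closed-Loop Learning with Fresh Data}

\subsection{Sampling tokens with temperature}
A model $\Theta$ specifies a vector $\Theta_v\in\Delta^n$ for each context, and hence a distribution on $\mathcal Y$. It writes a text from left to right, passing each $\Theta_v$ through a temperature function $\tau:\Delta^n\to\Delta^n$. The law of the result is the \emph{generator} $G(\Theta)$, defined by
\[
G(\Theta)_v=\tau(\Theta_v).
\]
For $L>1$ the map $G$ need not preserve the order of the probabilities of texts. It is therefore not a temperature function on $\mathcal Y$ in the sense of~\cite{heat}.

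\subsection{Learning process}
Human texts follow a fixed distribution $p$ on $\mathcal Y$, which we take to be strictly positive, as in~\cite{fisher}. The initial dataset $Y(1),\dots,Y(\ell)$ is drawn independently from $p$. At time $k\ge\ell$ a model $\Theta(k)$ is trained on $Y(1),\dots,Y(k)$, and an independent coin decides the origin of the next text:
\begin{equation}\label{eq:process}
Y(k+1)\sim
\begin{cases}
p&\text{with probability }\lambda,\\
Q(k)=G(\Theta(k))&\text{with probability }s=1-\lambda.
\end{cases}
\end{equation}
The ratio of human to synthetic data is $\mu=\lambda/s$, so that $1+\mu=1/(1-\lambda)$. We write $\mathcal F_k$ for the history up to and including the training of $\Theta(k)$.

\subsection{Problem statement}
We study the generator $Q(k)$ as $k\to\infty$, since this is the distribution that users of the model see. We want to know how degenerate it becomes for a given $\lambda$. We also want to know how large $\mu$ must be for it to stay close to $G(p)$, the generator of a model trained on human text alone.

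\section{The class of models}

\subsection{Temperature}
Until Sec.~\ref{sec:general} we use the softmax temperature
\begin{equation}\label{eq:softmax}
\tau(\xi)_a=\frac{\xi_a^\beta}{\sum_b\xi_b^\beta},\qquad \beta=\frac1T,\quad T>0,\quad T\ne1.
\end{equation}
Its fixed points are the elements of $\mathcal U$. We need a form of this fact that does not deteriorate with $n$.

\begin{lemma}\label{lem:softmax}
Let $\xi\in\Delta^n$ be strictly positive and let $\pi=\tau(\xi)$.
\begin{enumerate}
\item[(a)] We have $d(\pi,\mathcal U)\le C_T\norm{\pi-\xi}$, and hence $d(\pi,\mathcal U)^2\le C_T\KL(\pi\|\xi)$.
\item[(b)] If $T<1$ and $\max_a\pi_a\ge2/3$, then $H(\pi)\le C_T\KL(\pi\|\xi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Define $c>0$ by $c^{T-1}=\sum_b\pi_b^T$ and put $y_a=c/\pi_a$, so that $\xi_a/\pi_a=y_a^{1-T}$. The function $y^{1-T}$ is strictly monotone with non-zero derivative at $1$. Hence $\min\{1,|1-y|\}\le C_T|1-y^{1-T}|$ for all $y>0$. The set $A=\{a:y_a\le2\}$ is non-empty, because $c$ is a weighted power mean of the $\pi_a$. Then
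\[
\norm{\pi-c\mathbf 1_A}=\sum_a\pi_a\min\{1,|1-y_a|\}\le C_T\norm{\pi-\xi}.
\]
Normalizing $c\mathbf 1_A$ moves it by $\bigl|c|A|-1\bigr|\le\norm{\pi-c\mathbf 1_A}$. This gives the first inequality, and Pinsker's inequality gives the second.

(b) Let $\alpha=1-T$ and $W=-\log\pi_a$, where $a\sim\pi$. Then $H(\pi)=\E W$ and $\KL(\pi\|\xi)=\log\E e^{\alpha W}-\alpha\E W$. Put $\epsilon=1-\max_a\pi_a\le1/3$ and $w_0=-\log(1-\epsilon)\le2\epsilon$. Let $m$ be the mean of $W-w_0$ given that $a$ is not the mode. Then $m\ge\log2$ and $H(\pi)=w_0+\epsilon m\le4\epsilon m$. By Jensen's inequality,
\[
\KL(\pi\|\xi)\ge\varphi(m),\qquad \varphi(y)=\log(1-\epsilon+\epsilon e^{\alpha y})-\alpha\epsilon y.
\]
The function $\varphi$ is convex, $\varphi(0)=\varphi'(0)=0$, and $\varphi''\ge\alpha^2\epsilon/2$ on $[0,\log2]$. Therefore $\varphi(m)\ge m\varphi(\log2)/\log2\ge c_T\epsilon m$.
\end{proof}

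\subsection{Closed-loop learning}
Let $\Theta^*(k)$ be the empirical distribution of the first $k$ texts. It is the maximum-likelihood model, and following~\cite[Assumption 2]{heat} we suppose that training comes close to it.

\begin{assumption}\label{ass:delta}
There is $\delta\ge0$ such that $\norm{\Theta(k)_v-\Theta^*(k)_v}\le\delta$ for every $k\ge\ell$ and every context with $\Theta^*(k)(v)>0$.
\end{assumption}

This assumption is in force throughout. Identifying texts with basis vectors, we have
\begin{equation}\label{eq:sa}
\Theta^*(k+1)=\Theta^*(k)+\frac1{k+1}\bigl(\lambda p+sQ(k)-\Theta^*(k)+U(k+1)\bigr),
\end{equation}
where $U(k+1)=Y(k+1)-\E[Y(k+1)\mid\mathcal F_k]$. The series $\sum_kU(k+1)/(k+1)$ converges a.s., as its partial sums form a martingale with bounded variance. The set of \emph{equilibria} is
\[
\mathcal E=\{\theta:\theta=\lambda p+sG(\theta)\}.
\]
We analyze~\eqref{eq:sa} one context at a time. For $\nu\in\R^n_{>0}$ and $\omega>0$, consider the vector field
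\begin{equation}\label{eq:field}
f_a(z)=\nu_a+\omega\frac{z_a^\beta}{\sum_bz_b^\beta}-z_a,\qquad z\in\R^n_{>0}.
\end{equation}
As observed in~\cite{wages}, it has the form $f_a=z_a\,\partial\Lambda/\partial z_a$, here with
\[
\Lambda(z)=\sum_a\nu_a\log z_a+\frac\omega\beta\log\sum_az_a^\beta-\sum_az_a .
\]
That the zeros of $f$ are isolated is argued only heuristically in~\cite{wages}. We need this fact in order to pass from one token to the next.

\begin{lemma}\label{lem:node}
\begin{enumerate}
\item[(a)] The zero set $\mathcal Z$ of $f$ is finite and non-empty. It is a single point if $T>1$.
\item[(b)] For each compact $K\subset\R^n_{>0}$ and $\epsilon>0$ there is $\eta>0$ with the following property. Suppose that a sequence in $K$ satisfies
\[
z(k+1)=z(k)+\frac1{k+1}\bigl(f(z(k))+\varepsilon(k)+U(k+1)\bigr),
\]
that $\limsup_k\norm{\varepsilon(k)}\le\eta$, and that $\sum_kU(k+1)/(k+1)$ converges. Then $\limsup_k\norm{z(k)-\zeta}\le\epsilon$ for some $\zeta\in\mathcal Z$.
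\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $\Lambda$ tends to $-\infty$ at the boundary of the orthant and at infinity, so it has a critical point. For $\beta<1$ it is strictly concave, and the critical point is unique.

Let $\beta>1$. For $z\in\mathcal Z$ put $t=\omega/\sum_bz_b^\beta$. Then
\[
(z_a-\nu_a)z_a^{-\beta}=t\quad\text{for all }a,\qquad \sum_a(z_a-\nu_a)=\omega .
\]
On $(\nu_a,\infty)$ the function $(y-\nu_a)y^{-\beta}$ rises from $0$ to a non-degenerate maximum $t_a$ and then falls to $0$, with no other critical point. Its two inverse branches $z_a^\pm(t)$ are analytic on $(0,t_a)$, and near $t_a$ they are analytic functions of $\sqrt{t_a-t}$. Fix one branch for each $a$, and consider $\sum_a(z_a^\pm(t)-\nu_a)-\omega$ on $(0,t_*]$, where $t_*=\min_at_a$. As $t\to0$ this function tends to $-\omega$ or to $+\infty$. So it is not identically zero, and its zeros do not accumulate at $0$. By analyticity they do not accumulate in $(0,t_*]$ either. There are $2^n$ choices of branches, so $\mathcal Z$ is finite.

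(b) Replace $z(k)$ by $z(k)+\sum_{j\ge k}U(j+1)/(j+1)$, which differs from it by $o(1)$. Enlarge $K$ to a convex compact neighborhood of $K\cup\mathcal Z$ in the orthant. After discarding finitely many terms we may then assume that $U=0$ and $\norm{\varepsilon(k)}\le2\eta\le1$. We may also assume that distinct zeros are more than $3\epsilon$ apart.

The function $\Gamma=\langle\nabla\Lambda,f\rangle=\sum_af_a^2/z_a$ is at least some $c>0$ on the part of $K$ where $d(\cdot,\mathcal Z)\ge\epsilon/2$. Put $B=1+\max_K\norm f$ and $c'=c\epsilon/(4B)$. Choose $\rho<\epsilon/4$ so that $|\Lambda(z)-\Lambda(\zeta)|\le c'/3$ whenever $\zeta\in\mathcal Z$ and $\norm{z-\zeta}\le2\rho$. By Taylor's formula we can then choose $\eta$ so that, for all large $k$,
\[
d(z(k),\mathcal Z)>\rho\quad\Longrightarrow\quad\Lambda(z(k+1))-\Lambda(z(k))\ge\frac{\Gamma(z(k))}{2(k+1)}.
\]
Since $\Lambda$ is bounded on $K$, the sequence comes within $\rho$ of $\mathcal Z$ infinitely often.

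Consider a late excursion from the $\rho$-ball around a zero $\zeta$ to the $\rho$-ball around a zero $\zeta'$. The steps tend to zero. So if the excursion stays within $\epsilon$ of $\mathcal Z$, it stays within $\epsilon$ of $\zeta$, and $\zeta'=\zeta$. Otherwise it covers a distance of at least $\epsilon/2$ in steps of length at most $B/(k+1)$ that start where $\Gamma\ge c$. Then $\Lambda$ gains at least $c'$, and $\Lambda(\zeta')\ge\Lambda(\zeta)+c'/3$. This second case can occur only finitely often.
\end{proof}

\section{Main Results}
In Sec.~\ref{sec:conv}--\ref{sec:cutoff} we assume~\eqref{eq:softmax} and $0<\lambda<1$. For $\theta\in\mathcal E$ we write $q=G(\theta)$, and for every prefix $v$ we define
\[
r(v)=\frac{\theta(v)}{s\,q(v)}=1+\mu\frac{p(v)}{q(v)}.
\]
Thus $1/r(v)$ is the synthetic share among the training texts that begin with $v$. The definitions give
\begin{equation}\label{eq:local}
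\frac{r(va)}{r(v)}=\frac{\theta_v(a)}{q_v(a)}=\frac{q_v(a)^{T-1}}{\sum_bq_v(b)^T},
\qquad
\theta_v=\Bigl(1-\frac1{r(v)}\Bigr)p_v+\frac1{r(v)}q_v .
\end{equation}

\subsection{Fresh data leads to convergence}\label{sec:conv}
We use two standard facts about a process $Z(k+1)=Z(k)+\frac1{k+1}(F(Z(k))+U(k+1))$ in the interior of a simplex, where $F$ is smooth, $U$ is a bounded martingale difference sequence, and $F(\theta)=0$.
\begin{itemize}
\item[(S1)] Suppose that $DF(\theta)$ has an eigenvalue with positive real part, and that $\E[\langle U(k+1),e\rangle^+\mid\mathcal F_k]\ge c>0$ for all $k$ and all unit tangent vectors $e$. Then $\Prob(Z(k)\to\theta)=0$ \cite[Theorem 1]{pemantle}.
\item[(S2)] Suppose that all eigenvalues of $DF(\theta)$ have negative real part, and that every neighborhood of $\theta$ is reached with positive probability at arbitrarily late times. Then $\Prob(Z(k)\to\theta)>0$ \cite[Theorem 7.3]{benaim}.
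\end{itemize}

\begin{theorem}\label{th:conv}
The set $\mathcal E$ is finite, and it is a single point if $T>1$. For every $\epsilon>0$ there is $\delta_0>0$ such that, if $\delta\le\delta_0$, then a.s.\ some $\theta\in\mathcal E$ satisfies
\[
\limsup_{k\to\infty}\bigl(\norm{\Theta(k)-\theta}+\norm{Q(k)-G(\theta)}\bigr)\le\epsilon .
\]
If $\delta=0$, then $\Theta(k)$ converges a.s.\ to a point of $\mathcal E$. If also $T<1$, this limit a.s.\ has the following property:
\begin{equation}\label{eq:stable}
\text{for each context $v$, at most one token $a$ has $r(va)<1/T$.}
\end{equation}
\end{theorem}
\begin{proof}
Let $\mathcal E_t$ be the set of equilibria for texts truncated to length $t$, so that $\mathcal E_0$ is a point and $\mathcal E_L=\mathcal E$. To extend $\theta\in\mathcal E_t$ to a point of $\mathcal E_{t+1}$ is to choose, for each $v$ of length $t$, a zero $(\theta(va))_a$ of~\eqref{eq:field} with
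\begin{equation}\label{eq:param}
\nu_a=\lambda p(va),\qquad\omega=s\,G(\theta)(v).
\end{equation}
Any such zero has the required total mass $\theta(v)$. The first claim follows from Lemma~\ref{lem:node}(a).

We show by induction on $t$ that, for each $\epsilon>0$ and all small enough $\delta$, the length-$t$ marginal of $\Theta^*(k)$ is a.s.\ asymptotically within $\epsilon$ of a single point of $\mathcal E_t$. The case $t=0$ is trivial. Let $|v|=t$ and $z(k)=(\Theta^*(k)(va))_a$. By the law of large numbers for the human texts, $z(k)$ eventually lies in $K=[\frac\lambda2\min p,1]^n$. By~\eqref{eq:sa} its drift is
\[
\lambda p(va)+s\,Q(k)(v)\,\tau(\Theta(k)_v)_a-z_a(k).
\]
Suppose that the length-$t$ marginal is asymptotically within $\epsilon'$ of $\theta\in\mathcal E_t$. By Assumption~\ref{ass:delta} and the uniform continuity of $\tau$, the drift equals $f(z(k))+\varepsilon(k)$, with parameters~\eqref{eq:param}. Here $\limsup_k\norm{\varepsilon(k)}$ has a deterministic bound that tends to $0$ with $\epsilon'$ and $\delta$. Only finitely many pairs $(\theta,v)$ occur, so Lemma~\ref{lem:node}(b), applied on each sample path, completes the induction. The claims about $\Theta(k)$ and $Q(k)$ follow by continuity. For $\delta=0$ they hold for every $\epsilon$, which gives convergence.

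It remains to prove~\eqref{eq:stable}. Let $F(\theta)=\lambda p+sG(\theta)-\theta$, and let $\mathcal W_t$ be the space of tangent vectors whose length-$t$ marginal vanishes. The length-$t$ marginal of $F(\theta)$ depends only on that of $\theta$. Hence $DF(\theta)$ preserves each $\mathcal W_t$. The quotient $\mathcal W_t/\mathcal W_{t+1}$ is a direct sum of copies of $\mathbf 1^\perp\subset\R^n$, one for each $v$ of length $t$. On the copy indexed by $v$, $DF(\theta)$ acts as the Jacobian of~\eqref{eq:field}:
\begin{equation}\label{eq:jac}
J_v=\Sigma N^{-1},\qquad\Sigma=\beta\omega\bigl(\diag(q_v)-q_vq_v^\top\bigr)-N,\qquad N=\diag\bigl((\theta(va))_a\bigr).
\end{equation}
Since $\theta(va)=\omega q_v(a)r(va)$, we have
\[
y^\top\Sigma y=\omega\sum_aq_v(a)\bigl(\beta-r(va)\bigr)y_a^2-\beta\omega\langle q_v,y\rangle^2 .
\]
Suppose that two tokens have $r(va)<\beta$. A non-zero $y$ that is supported on them and orthogonal to $q_v$ makes this form positive. So $N^{-1/2}\Sigma N^{-1/2}$ has a positive eigenvalue, and so does the similar matrix $J_v$. The corresponding eigenvector of $J_v$ lies in $\mathbf 1^\perp$, because $\mathbf 1^\top J_v=-\mathbf 1^\top$. Thus $DF(\theta)$ has a positive eigenvalue.

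Almost surely every text eventually appears, and from then on $\Theta^*(k)$ is in the interior of the simplex. At each step each text has probability at least $\lambda\min p$, so for a tangent vector $e$,
\[
\E[\langle U(k+1),e\rangle^+\mid\mathcal F_k]\ge\tfrac12\lambda(\min p)(\max e-\min e).
\]
By (S1), each of the finitely many equilibria that violate~\eqref{eq:stable} is the limit with probability zero.
\end{proof}

Unlike the convergence results of~\cite{preventing,fisher}, this theorem places no lower bound on $\mu$, although it gives no rate. It reduces the problem to a description of the equilibria.

\subsection{Every equilibrium is degenerate}
Fix $\theta\in\mathcal E$. Draw a text $X$ from $q$ and put $R_t=r(X_1\cdots X_t)$. Since $p/q$ is a likelihood ratio, $R_t-1$ is a positive martingale that starts at $\mu$. The maximal inequality gives
\begin{equation}\label{eq:doob}
\Prob\Bigl(\max_{t\le L}R_t\ge\rho\Bigr)\le\frac\mu{\rho-1},\qquad\rho>1 .
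\end{equation}

\begin{theorem}\label{th:flat}
For all $n$, $L$, $p$ and $\lambda$, the generator $q$ of every equilibrium satisfies
\begin{equation}\label{eq:flat}
\E\sum_{t=0}^{L-1}d\bigl(q_{X_1\cdots X_t},\mathcal U\bigr)^2\le C_T\log\frac1{1-\lambda}.
\end{equation}
\end{theorem}
\begin{proof}
By~\eqref{eq:local}, $\KL(q_v\|\theta_v)$ is the expected decrease of $\log R$ in the step that follows $v$. Summing over steps and using $R_L\ge1$, we get for every prefix $v$
\begin{equation}\label{eq:budget}
\sum_{v'\text{ begins with }v}\frac{q(v')}{q(v)}\KL(q_{v'}\|\theta_{v'})\le\log r(v).
\end{equation}
Take $v$ empty and apply Lemma~\ref{lem:softmax}(a).
\end{proof}

Inequality~\eqref{eq:budget} is Solomonoff's bound for predicting a component of a mixture~\cite{solomonoff}. Here the component is the tempered mixture itself, and the two can agree only near a fixed point of $\tau$. On average, all but $C_T\epsilon^{-2}\log\frac1{1-\lambda}$ tokens of a generated text are therefore drawn from a distribution within $\epsilon$ of $\mathcal U$. This is the conclusion of~\cite{heat}, now for every $\lambda<1$.

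\begin{remark}
Every equilibrium satisfies $\TV(\theta,p)\le1-\lambda$. The trained model can thus be very close to the human distribution while its generator is degenerate.
\end{remark}

\subsection{High temperature leads to random typing}
For $T>1$ the generator can be compared directly with the uniform distribution on whole texts.

\begin{theorem}\label{th:high}
Let $T>1$, and let $q$ be the generator of the unique equilibrium. Then $\TV(q,u)\le C_T\mu$, and for every $A\subseteq\mathcal Y$ and $y\ge1$,
\begin{equation}\label{eq:high}
q(A)\le e^yu(A)+C_T\,\mu\,y^{1-T}.
\end{equation}
Conversely, for $n=2$ and every $L$ and $\mu$, there is a $p$ for which one text $x$ has $q(x)\ge c_T\min\{1,\mu L^{1-T}\}$.
\end{theorem}
\begin{proof}
Put $\gamma=1/(T-1)$, and write $\E_t$ for the expectation given $X_1\cdots X_t$. The process $M_t=R_t^{-\gamma}$ is a submartingale with values in $(0,1)$. Let $\alpha_t=\E_tM_{t+1}-M_t\ge0$. By~\eqref{eq:local}, $q_v(a)=r(va)^\gamma/\sum_br(vb)^\gamma$. For $v=X_1\cdots X_t$ this gives $nq_v(X_{t+1})=\E_t[M_{t+1}]/M_{t+1}$. Multiplying over $t$,
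\begin{equation}\label{eq:density}
\log\frac{q(X)}{u(X)}=\log\frac{M_0}{M_L}+\sum_{t<L}\log\Bigl(1+\frac{\alpha_t}{M_t}\Bigr)\le\gamma\log R_L+\sum_{t<L}R_t^\gamma\alpha_t .
\end{equation}

For $j\ge0$, let $B_j$ be the sum of $\alpha_t$ over the times with $2^j\le R_t<2^{j+1}$. We have
\begin{equation}\label{eq:potential}
\E_t\sum_{t'\ge t}\alpha_{t'}=\E_tM_L-M_t\le1-M_t\le1 .
\end{equation}
Hence $\E B_0\le1-(1+\mu)^{-\gamma}\le\gamma\mu$. For $j\ge1$ we apply~\eqref{eq:potential} at the first time when $R_t\ge2^j$, and~\eqref{eq:doob} gives $\E B_j\le2\mu2^{-j}$.

Let $m$ be the least integer greater than $T-1$. We use the classical moment argument for increasing processes~\cite{garsia}. Bound $B_j^m$ by $m!$ times the sum of the products of its terms over $t_1\le\dots\le t_m$, and remove the last $m-1$ factors one at a time by~\eqref{eq:potential}. This yields $\E B_j^m\le m!\,\E B_j\le C_T\mu2^{-j}$.

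Choose $J\ge1$ with $2^{J-1}\le y^{T-1}<2^J$, and let $W=\sum_{j<J}2^{(j+1)\gamma}B_j$. Since $\gamma>1/m$, Minkowski's inequality gives
\[
\E W^m\le C_T\mu\Bigl(\sum_{j<J}2^{j(\gamma-1/m)}\Bigr)^m\le C_T\mu\,y^{m+1-T}.
\]
If $q(X)>e^yu(X)$, then by~\eqref{eq:density} one of the events
\[
\max_tR_t\ge2^J,\qquad R_L>e^{y/(2\gamma)},\qquad W>y/2
\]
occurs. By~\eqref{eq:doob} and Markov's inequality, each has probability at most $C_T\mu y^{1-T}$. This proves~\eqref{eq:high}. In the same way,
\[
\TV(q,u)=\E\Bigl(1-\frac{u(X)}{q(X)}\Bigr)^+\le\Prob\bigl(\max_tR_t\ge2\bigr)+\gamma\,\E\log R_L+2^\gamma\E B_0\le C_T\mu .
\]

For the converse we construct $q$ first. Let $v_t$ be the string of $t$ ones. Put $q_{v_t}=(1-\epsilon_t,\epsilon_t)$, and let every other $q_v$ be uniform. Define $\theta$ by $\theta_v(a)\propto q_v(a)^T$, so that $G(\theta)=q$, and let $r=\theta/(sq)$. The first identity in~\eqref{eq:local} still holds. Put $\rho=1+\frac12\min\{\mu,1\}$, which is less than $r(v_0)=1+\mu$. Given $r(v_t)>\rho$, the intermediate value theorem provides $\epsilon_t\in(0,\frac12)$ with
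\[
\frac{\epsilon_t^{T-1}}{\epsilon_t^T+(1-\epsilon_t)^T}=\frac\rho{r(v_t)}.
\]
Then $r$ equals $\rho$ on $v_t2$ and all its extensions, and $r(v_{t+1})-\rho=(r(v_t)-\rho)/(1-\epsilon_t)>0$. So $r>1$ on all texts. Hence $p=(\theta-sq)/\lambda$ is a positive distribution, and $\theta$ is its equilibrium.

The probability $P_t=q(v_t)$ equals $(1+\mu-\rho)/(r(v_t)-\rho)$. Therefore $\epsilon_t\le(\rho/r(v_t))^\gamma\le(3P_t/\mu)^\gamma$, and
\[
P_{t+1}^{-\gamma}\le P_t^{-\gamma}(1+C_T\epsilon_t)\le P_t^{-\gamma}+C_T\mu^{-\gamma}.
\]
It follows that $P_L\ge(1+C_TL\mu^{-\gamma})^{-1/\gamma}\ge c_T\min\{1,\mu L^{1-T}\}$.
\end{proof}

Suppose that the meaningful texts make up a fraction at most $e^{-cL}$ of all strings. Taking $y=cL/2$ shows that, for any fixed $\lambda<1$, the limiting generator writes one with probability $O(L^{1-T})$. By the converse, this order cannot be improved.

\subsection{Low temperature leads to a bounded repertoire}
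For $T<1$ there may be many equilibria, and property~\eqref{eq:stable} restricts those that can be reached.

\begin{theorem}\label{th:low}
Let $T<1$ and $\delta=0$, and let $q=\lim_kQ(k)$.
\begin{enumerate}
\item[(a)] If $\lambda<1-T$, then for all $n$, $L$ and $p$, a.s.\ some text $x$ satisfies
\[
q(x)\ge1-\frac{\lambda T}{(1-\lambda)(1-T)}>0 .
\]
If $\lambda>1-T$ and $p=u$, then $q=u$ with positive probability.
\item[(b)] Suppose that $d(p_v,\mathcal U_2)\ge\kappa>0$ for all contexts. Then for every $\lambda\in(0,1)$ and every $L$, a.s.
\[
H(q)\le C_T\,\kappa^{-2}\log n\,\log\frac1{1-\lambda}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By~\eqref{eq:doob}, the texts all of whose prefixes have $r<\beta$ carry $q$-mass at least $1-\mu/(\beta-1)$, which is the stated bound. There is at most one such text, since two would violate~\eqref{eq:stable} at the context where they separate.

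If $p=u$, then $u$ is an equilibrium, and at this equilibrium every block~\eqref{eq:jac} acts on $\mathbf 1^\perp$ as multiplication by $\beta s-1$. This number is negative when $\lambda>1-T$. Every finite sequence of new texts has positive probability, so (S2) applies.

(b) We have $H(q)=\sum_vq(v)H(q_v)$. By~\eqref{eq:budget} it suffices to show that
\[
H(q_v)\le C_T\kappa^{-2}\log n\,\KL(q_v\|\theta_v)
\]
for each context. Note that $\kappa\le2$. If $\max_aq_v(a)\ge2/3$, this follows from Lemma~\ref{lem:softmax}(b).

Otherwise~\eqref{eq:stable} gives $r(v)=\sum_aq_v(a)r(va)\ge1+(\beta-1)/3$. Put $\sigma=\norm{q_v-\theta_v}$. The second identity in~\eqref{eq:local} then gives $\norm{p_v-q_v}\le C_T\sigma$, and Lemma~\ref{lem:softmax}(a) gives a point of $\mathcal U$ within $C_T\sigma$ of $q_v$. If that point is a vertex, then $C_T\sigma\ge2/3$. If it lies in $\mathcal U_2$, then $2C_T\sigma\ge\kappa$. In both cases $\KL(q_v\|\theta_v)\ge\sigma^2/2\ge c_T\kappa^2$, while $H(q_v)\le\log n$.
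\end{proof}

By (a), $1-T$ is the exact threshold below which one text always keeps a share of the output that does not depend on $n$, $L$ or $p$. Part (b) covers all larger shares. By Markov's inequality, at most $e^{H(q)/\epsilon}$ texts carry mass $1-\epsilon$, and this number stays bounded as $L$ grows. The hypothesis of (b) excludes only human next-token distributions that are nearly uniform on two or more tokens. The example $p=u$ shows that it cannot be dropped.

\subsection{Prevention requires exponentially much fresh data}\label{sec:cutoff}
Temperature distorts $p$ even without feedback. To isolate the effect of the loop we compare $q$ with $q^0=G(p)$. For a prefix $v$, let $I(v)=\log(q^0(v)/p(v))$.

\begin{theorem}\label{th:cutoff}
Let $\mathcal P\subset\Delta^n$ be a compact set of strictly positive, non-uniform vectors, and suppose that $p_v\in\mathcal P$ for all contexts. There are $C$ and $L_0$, depending only on $T$ and $\mathcal P$, such that for $L\ge L_0$, $\mu\ge1$ and $w>0$, every equilibrium satisfies
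\[
q^0\bigl(I>\log\mu+w\bigr)-\frac{C\log L}w\le\TV(q,q^0)\le q^0\bigl(I>\log\mu-3\log L\bigr)+\frac CL .
\]
In particular, suppose that human tokens are independent with a positive, non-uniform law $\pi$. Let $D=\KL(\tau(\pi)\|\pi)$ and $V$ be the mean and variance of $\log(\tau(\pi)_a/\pi_a)$ for $a\sim\tau(\pi)$. If $\log\mu=DL+z\sqrt{VL}$ for a fixed $z\in\R$, then uniformly over equilibria
\[
\TV(q,q^0)\xrightarrow[L\to\infty]{}1-\Phi(z),
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}
\begin{proof}
All constants in this proof depend only on $T$ and $\mathcal P$. Put $h=\log\mu-2\log L$. Call a string \emph{early} if all its proper prefixes have $I\le h$. We claim that every early $v$ satisfies
\begin{equation}\label{eq:early}
\Bigl|\log\frac{q(v)}{q^0(v)}\Bigr|\le\frac{C_1|v|}{L^2}\le\log2 .
\end{equation}
Suppose that $va$ is early and that~\eqref{eq:early} holds for $v$. Then $r(v)\ge\mu p(v)/(2q^0(v))\ge L^2/2$, so $\norm{\theta_v-p_v}\le4/L^2$ by~\eqref{eq:local}. The map $\log\tau$ is Lipschitz near $\mathcal P$, so $|\log(q_v(a)/q^0_v(a))|\le C_1/L^2$. For $L_0$ large, this proves~\eqref{eq:early} by induction.

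By~\eqref{eq:early}, $\TV(q,q^0)=\sum_x(q^0(x)-q(x))^+$ is at most $C_1/L$ plus the $q^0$-mass of the texts that are not early. Such a text has a shortest prefix $v$ with $I(v)>h$. Under $q^0$, conditionally on this prefix, $e^{I(v)-I(x)}$ has mean one. So the conditional probability that $I(x)\le h-\log L$ is at most $1/L$. This proves the upper bound.

For the lower bound we use $1-\TV(q,q^0)=\sum_x\min\{q(x),q^0(x)\}$. It suffices to show that the texts with $I(x)>\log\mu+w$ contribute at most $C\log L/w$ to this sum. Group them by their shortest prefix $v$ with $I(v)>h$. This prefix is early, so $q(v)\le2q^0(v)$ and $r(v)\le1+2L^2$. The increments of $I$ are bounded and $\mu\ge1$, so $I(v)\le\log\mu$ for $L_0$ large. Hence the number $m=L-|v|$ of remaining tokens is at least $w/C$.

Let $2c>0$ be the distance between the disjoint compact sets $\tau(\mathcal P)$ and $\mathcal U$. Call a context $v'$ \emph{intact} if $\norm{q_{v'}-q^0_{v'}}<c$. By Lemma~\ref{lem:softmax}(a), $\KL(q_{v'}\|\theta_{v'})$ is bounded below at intact contexts. By~\eqref{eq:budget} and Markov's inequality, the continuations of $v$ in which at least half of the $m$ contexts are intact have $q(\cdot\mid v)$-mass at most $C\log L/m$.

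For the other continuations we use products of Hellinger affinities, as in~\cite{kakutani}. The affinity $\sum_a(q_{v'}(a)q^0_{v'}(a))^{1/2}$ is at most $1$, and it is at most $1-c^2/8$ when $v'$ is not intact. Dividing $(q(x\mid v)q^0(x\mid v))^{1/2}$ by the product of the $m$ affinities along $x$ gives a probability distribution on continuations. So the sum of $\min\{q(x\mid v),q^0(x\mid v)\}$ over these other continuations is at most $(1-c^2/8)^{m/2}\le C/m$.

The group of $v$ therefore contributes at most $Cq^0(v)\log L/w$. None of these prefixes extends another, so their $q^0$-masses sum to at most one. This proves the lower bound.

For independent tokens, $I$ is a sum of $L$ independent, identically distributed terms under $q^0$. Their variance $V$ is positive, because $\pi$ is not uniform and $T\ne1$. Take $w=L^{1/4}$ and apply the central limit theorem.
\end{proof}

If collapse is measured by its effect on the generator, this settles the question of the minimum ratio for independent tokens. To keep the generator within total variation $\epsilon\in(0,1)$ of $G(p)$, the critical ratio is given by
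\[
\log\mu=DL+\Phi^{-1}(1-\epsilon)\sqrt{VL}+o(\sqrt L).
\]

\begin{remark}
The logarithm in~\eqref{eq:flat} is of optimal order. If $\log\mu=2DL$, then by~\eqref{eq:early} and the law of large numbers a text drawn from $q$ is early with probability tending to one. All its contexts are then intact, so the left side of~\eqref{eq:flat} is at least a constant times $\log\mu$.
\end{remark}

\subsection{General temperature and inexact training also lead to degeneration}\label{sec:general}
We now replace~\eqref{eq:softmax} by the following condition. It is implied by cases 2.b and 2.c of~\cite[Assumption 1]{heat}, applied to index sets with two elements.

\begin{assumption}\label{ass:tau}
The map $\tau$ is continuous and preserves equalities and strict inequalities between entries. It is either \emph{contracting}, meaning that $\tau(\xi)_b/\tau(\xi)_a>\xi_b/\xi_a$ whenever $\xi_a>\xi_b>0$, or \emph{expanding}, meaning that the reverse strict inequality holds whenever $\xi_a>\xi_b>0$.
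\end{assumption}

Let $a_v$ be a most likely token under $p_v$. We measure the distance from degeneracy by
\[
g_v(\xi)=
\begin{cases}
1-n\min_a\xi_a&\text{if $\tau$ is contracting},\\
1-\xi_{a_v}+\max_{b\ne a_v}\xi_b&\text{if $\tau$ is expanding}.
\end{cases}
\]
The function $g_v$ is convex, non-negative and $n$-Lipschitz. The vector $\xi$ is within $2g_v(\xi)$ of the uniform vector in the first case, and of $e_{a_v}$ in the second. Let $S(k)$ be the empirical distribution of the synthetic texts produced up to time $k$.

\begin{theorem}\label{th:general}
Let $\tau$ satisfy Assumption~\ref{ass:tau}, and let $\kappa\in(0,\frac12]$ and $\epsilon\in(0,1]$. There are $\delta_0>0$ and $C$, depending only on $\tau$, $\kappa$ and $\epsilon$, with the following property. Let $L\ge1$, $\lambda\in[0,1)$ and $\delta\le\delta_0$, and suppose that $g_v(p_v)\le1-\kappa$ for all contexts. Then, with probability tending to one as $\ell\to\infty$,
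\[
\limsup_{k\to\infty}\sum_{v:\;g_v(Q(k)_v)>\epsilon}S(k)(v)\le C\log\frac1{1-\lambda}.
\]
\end{theorem}
\begin{proof}
We first check that $g=g_v$ satisfies $g(\tau(\xi))<g(\xi)$ when $0<g(\xi)<1$. In the contracting case, let $b$ index a smallest entry of $\xi$, and hence of $\tau(\xi)$. The inequalities $\tau(\xi)_a/\tau(\xi)_b\le\xi_a/\xi_b$ hold for all $a$, and one is strict. Summing them gives $\tau(\xi)_b>\xi_b$. In the expanding case, $a=a_v$ is the unique mode of $\xi$. No ratio $\xi_b/\xi_a$ increases under $\tau$ (by continuity if $\xi_b=0$), and one decreases. So $\tau(\xi)_a>\xi_a$, and $1-g(\xi)=\xi_a(1-\max_{b\ne a}\xi_b/\xi_a)$ increases. In both cases $\tau$ fixes the zero of $g$. By compactness there are $c\in(0,\kappa]$ and $\delta_0>0$ such that
\begin{equation}\label{eq:gap}
g(\tau(\xi'))\le\max\{g(\xi),\tfrac\epsilon2\}-c
\quad\text{if }g(\xi)\le1-\tfrac\kappa2\text{ and }\norm{\xi'-\xi}\le\delta_0 .
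\end{equation}

Call a text in the dataset a \emph{visit} to $v$ if it begins with $v$. Let $Z_j\in\{e_1,\dots,e_n\}$ be the token that follows $v$ in the $j$-th visit. Let $\pi_j$ be the distribution from which it was drawn, which is $p_v$ for a human visit and the current $Q(k)_v$ for a synthetic one. The sums of $Z_j-\pi_j$ over the human visits $j\le m$ and over the synthetic visits $j\le m$ are two martingales with bounded increments. By Azuma's inequality and a union bound, with probability tending to one as $m_0\to\infty$, both have norm at most $cm/(4n)$ for all $m\ge m_0$ and all $v$. For fixed $m_0$, with probability tending to one as $\ell\to\infty$, every context has at least $m_0$ visits in the initial dataset. We work on these two events.

Put $\Gamma_m=\frac1m\sum_{j\le m}g(\pi_j)$, and suppose that $v$ has $m$ visits at time $k\ge\ell$. By convexity, $g(\Theta^*(k)_v)\le\Gamma_m+c/2$. If $\Gamma_m\le1-\kappa$, then~\eqref{eq:gap} gives
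\begin{equation}\label{eq:step}
g(Q(k)_v)\le\max\{\Gamma_m,\tfrac\epsilon2\}-\tfrac c2 .
\end{equation}
The initial visits are human. So by induction $\Gamma_m\le\max\{g(p_v),\frac\epsilon2\}\le1-\kappa$ for all $m$, and~\eqref{eq:step} always holds.

Call $v$ \emph{live} at time $k$ if $g(Q(k)_v)>\epsilon$. In that case $\Gamma_m>\epsilon$, and hence $g(p_v)>\epsilon$. By~\eqref{eq:step}, every synthetic visit to $v$ then satisfies
\begin{equation}\label{eq:apart}
g(\pi_j)\le g(p_v)-\tfrac c2 .
\end{equation}

We claim that if $v$ is live and $m$ is large, then the fraction $h$ of human visits is at least $\eta=\frac\epsilon2e^{-4/c}$. Suppose not, and let $m_1=\lceil e^{-4/c}m\rceil$. The sum of $1/j$ over the human visits in $(m_1,m]$ is then at most $\epsilon/2$. We have $\Gamma_j-\Gamma_{j-1}=(g(\pi_j)-\Gamma_{j-1})/j$, so a human visit raises $\Gamma$ by at most $1/j$. By~\eqref{eq:step}, a synthetic visit never raises $\max\{\Gamma,\frac\epsilon2\}$. Since $\Gamma_m>\epsilon$, it follows that $\Gamma_j>\epsilon/2$ for all $j\in[m_1,m]$. Each synthetic visit in $(m_1,m]$ therefore lowers $\Gamma$ by at least $c/(2j)$, and
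\[
\Gamma_m\le1+\Bigl(1+\frac c2\Bigr)\frac\epsilon2-\frac c2\sum_{m_1<j\le m}\frac1j\le1+\frac58-2+o(1)<0 .
\]
This contradiction proves the claim.

Contexts with finitely many synthetic visits have $S(k)(v)\to0$ and can be ignored. For any other context, the strong law for martingales gives
\[
\Theta^*(k)_v=hp_v+(1-h)S(k)_v+o(1).
\]
At times when $v$ is live, the same law and~\eqref{eq:apart} give $g(S(k)_v)\le g(p_v)-c/2+o(1)$. At those times, therefore,
\[
\norm{\Theta^*(k)_v-S(k)_v}\ge\frac{\eta c}{2n}-o(1).
\]
Finally, $\Theta^*(k)\ge s_kS(k)$, where the synthetic share $s_k$ of the dataset tends to $1-\lambda$ a.s. By the chain rule,
\[
\sum_vS(k)(v)\KL\bigl(S(k)_v\|\Theta^*(k)_v\bigr)=\KL\bigl(S(k)\|\Theta^*(k)\bigr)\le\log\frac1{s_k}.
\]
Pinsker's inequality now gives the theorem with $C=8n^2/(\eta c)^2$.
\end{proof}

The sum in the theorem is the average number of positions in a synthetic text at which the current generator is not $\epsilon$-degenerate. For $L=1$ and $\lambda=0$ the theorem says that, with high probability, the generator ends near the uniform vector or near a vertex, as in~\cite[Theorems 2 and 3]{heat}. For any $\lambda<1$ it gives the same conclusion at all but a bounded number of positions.

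\section{Conclusion}
When temperature is applied token by token, the degeneration found in~\cite{heat} does not depend on fresh data being scarce. A share $\lambda$ of human text protects on the order of $\log\frac1{1-\lambda}$ generated tokens, and protecting a whole text requires a ratio of human to synthetic data that is exponential in its length.

These results concern the limit of many retraining steps, for a model that can condition on the entire prefix. The almost sure statements are proved for softmax temperature, and the tolerance $\delta_0$ in Theorem~\ref{th:conv} depends on all the parameters. We leave open how quickly the limit is approached, and what happens when the model has bounded memory.

\begin{thebibliography}{10}

\bibitem{alemohammad}
S.~Alemohammad et~al., \emph{Self-consuming generative models go MAD}, International Conference on Learning Representations, 2024.

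\bibitem{benaim}
M.~Bena\"im, \emph{Dynamics of stochastic approximation algorithms}, S\'eminaire de Probabilit\'es XXXIII, Lecture Notes in Mathematics, vol.~1709, Springer, 1999, pp.~1--68.

\bibitem{benati}
M.~Benati, A.~Londei, D.~Lanzieri, R.~Mastromarino, and V.~Loreto, \emph{Mitigating model collapse through dreaming learning}, arXiv:2610.30009 (2026).

\bibitem{bertrand}
Q.~Bertrand et~al., \emph{On the stability of iterative retraining of generative models on their own data}, International Conference on Learning Representations, 2024.

\bibitem{strong}
E.~Dohmatob, Y.~Feng, A.~Subramonian, and J.~Kempe, \emph{Strong model collapse}, International Conference on Learning Representations, 2025.

\bibitem{garsia}
A.~M. Garsia, \emph{Martingale inequalities: Seminar notes on recent progress}, W.~A. Benjamin, 1973.

\bibitem{preventing}
B.~Gharesifard and P.~Tabuada, \emph{Preventing model collapse when training LLMs with synthetic data}, IEEE Conference on Decision and Control, 2025.

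\bibitem{wages}
T.~Gottfried and S.~Grosskinsky, \emph{Wages and capital returns in a generalized P\'olya urn}, arXiv:2401.17688 (2024).

\bibitem{kakutani}
S.~Kakutani, \emph{On equivalence of infinite product measures}, Annals of Mathematics \textbf{49} (1948), 214--224.

\bibitem{fisher}
M.~Marchi, J.~P. Silvestre, B.~Gharesifard, and P.~Tabuada, \emph{Preventing model collapse: A Fisher--Rao perspective on the dynamics of training with synthetic data}, arXiv:2609.18878 (2026).

\bibitem{heat}
M.~Marchi, S.~Soatto, P.~Chaudhari, and P.~Tabuada, \emph{Heat death of generative models in closed-loop learning}, arXiv:2404.02325 (2024).

\bibitem{pemantle}
R.~Pemantle, \emph{Nonconvergence to unstable points in urn models and stochastic approximations}, Annals of Probability \textbf{18} (1990), 698--712.

\bibitem{riis}
S.~Riis, \emph{Drift and selection in LLM text ecosystems}, arXiv:2604.08554 (2026).

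\bibitem{seddik}
M.~E.~A. Seddik, S.-W. Chen, S.~Hayou, P.~Youssef, and M.~Debbah, \emph{How bad is training on synthetic data? A statistical analysis of language model collapse}, Conference on Language Modeling, 2024.

\bibitem{shumailov}
I.~Shumailov et~al., \emph{AI models collapse when trained on recursively generated data}, Nature \textbf{631} (2024), 755--759.

\bibitem{solomonoff}
R.~J. Solomonoff, \emph{Complexity-based induction systems: Comparisons and convergence theorems}, IEEE Transactions on Information Theory \textbf{24} (1978), 422--432.

\end{thebibliography}

\end{document}
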